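\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{An elementary analysis of entropy-regularized optimal transport map estimation for subGaussian measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Werenski, Murphy and Aeron bounded the error of an in-sample estimator of the entropy-regularized optimal transport (EOT) map between subGaussian measures. Their rates are $n^{-1/3}$ in squared $L^2$-error for compactly supported or strongly log-concave targets, and $n^{-1/6}$ in $L^1$-error in general. This paper gives a short proof of one bound that contains all three results. For any two subGaussian measures and batches of size $m$, the expected squared $L^2$-error is $O(m^{-1/2})$, with a smaller power of the inverse regularization parameter. A single batch therefore achieves $O(n^{-1/2})$. The only fact about EOT that we quote is the product form of the optimal density. The rest follows from the inequalities of Jensen and H\"older and the variance of a sample mean. No empirical process theory, transport inequality or sample complexity bound for the EOT cost is used.
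\end{abstract}

\section{Introduction}

Entropy-regularized optimal transport (EOT) is popular because it is fast to compute \cite{cuturi} and can be estimated at rates whose exponent does not depend on the dimension \cite{genevay,mena}. For the quadratic cost, the conditional mean of the optimal coupling is called the EOT map \cite{pooladian}. When both measures are compactly supported, this map can be estimated in squared $L^2$-error at rate $n^{-1}$ with a constant exponential in the inverse regularization parameter \cite{rigollet}, and at slower rates with polynomial constants \cite{strommeSB,strommeMID}. For a subGaussian source, the rate $n^{-1/2}$ is known when the target is compactly supported \cite{masud}, and $n^{-1}$ when it is finitely supported \cite{gonzalezmena}.

Our subject is the case of two unbounded supports, treated by Werenski, Murphy and Aeron \cite[Theorems 4, 7 and 8]{wma}. Theirs are the best bounds we know of for this case; see also the recent comparison in \cite[Table 1]{gonzalezmena}. Following \cite{strommeSB}, they split the error into a variance and a bias. The bias is bounded by a relative entropy through the Bobkov--G\"otze theorem, which requires a separate concentration estimate for each class of targets. The relative entropy is then bounded by the theorem of Mena and Niles-Weed \cite{mena} on the EOT cost. That theorem supplies the rate, and its proof uses high-order derivative bounds for the potentials, covering numbers of H\"older classes, and chaining.

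We work instead with two matrices: the empirical EOT density, and the population density evaluated on the sample. This comparison comes from Rigollet and Stromme \cite{rigollet} and especially from Stromme \cite{strommeMID}, whose argument is the closest to ours. For bounded Lipschitz costs he controls the density through the masses of small balls and obtains an in-sample rate of $n^{-1/2}$. Gonz\'alez-Sanz, Nutz and Stromme \cite[Proposition 3.1]{gns} sharpen his inequality by keeping the difference of the potentials, which tends to zero, and we use that idea in Lemma \ref{lem:div}. Leung, Okada and Wong \cite{leung} prove related Hellinger bounds for an in-sample density estimator on the cube. These bounds assume bounded costs. What we add is that one four-point identity, the cyclical invariance of Bernton, Ghosal and Nutz \cite{bgn}, gives moment bounds that can take the place of boundedness.

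\subsection{Main Contributions}
\begin{enumerate}
\item We give a self-contained proof of the main theorems of \cite{wma} from three short lemmas. The same argument serves all three classes of targets; see Corollary \ref{cor:wma}. Two slips in the constants printed in \cite{wma} are corrected in Section \ref{sec:constants}.
\item Theorem \ref{thm:main} controls the squared $L^2$-error for all subGaussian measures, which proves Conjecture 2 of \cite{wma}. It also shows that batching is unnecessary, and it lowers the power of $1/\eps$ from about $5d/4+3$ to $d/2+2$.
\end{enumerate}

\section{Problem Set-Up and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\mu(\phi)=\int\phi\,d\mu$, and $\norm{U}_q=(\E|U|^q)^{1/q}$ for a random variable or vector $U$. As in \cite{wma}, the symbol $\lesssim$ hides a constant depending only on the dimension $d$.

\begin{definition}
A probability measure $\mu$ on $\R^d$ is \emph{$\sigma^2$-norm-subGaussian} if $\mu(e^{|x|^2/(2d\sigma^2)})\le2$.
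\end{definition}

\subsection{Entropy-Regularized Optimal Transport}

Let $\eps>0$ and let $\mu,\nu$ have finite second moments. We use the following standard fact \cite[Theorem 4.2]{nutz}. Among couplings $\pi$ of $\mu$ and $\nu$, the functional $\pi(\frac12|x-y|^2)+\eps\,\mathsf{KL}(\pi\,\|\,\mu\otimes\nu)$ has a unique minimizer $\pi_\eps$, and its density with respect to $\mu\otimes\nu$ has the form
\begin{equation}\label{eq:product}
p_\eps(x,y)=u(x)\,v(y)\,e^{\langle x,y\rangle/\eps}
\end{equation}
for measurable $u,v:\R^d\to(0,\infty)$. Since $\pi_\eps$ is a coupling,
\begin{equation}\label{eq:marginal}
\nu(p_\eps(x,\cdot))=1\quad\text{for $\mu$-a.e.\ }x,\qquad \mu(p_\eps(\cdot,y))=1\quad\text{for $\nu$-a.e.\ }y.
\end{equation}
The conditional law of $y$ given $x$ is $\pi_\eps(dy|x)=p_\eps(x,y)\,\nu(dy)$. The \emph{EOT map} is its mean,
\[
T_\eps(x)=\int y\,p_\eps(x,y)\,\nu(dy).
\]

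\subsection{The In-Sample Estimator}

A \emph{batch} consists of independent samples $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$. Let $p_m$ be the EOT density between their empirical measures. It satisfies \eqref{eq:product} and \eqref{eq:marginal} for those measures, with its own $u$ and $v$. The corresponding map is
\[
T_m(X_i)=\frac1m\sum_{j=1}^m p_m(X_i,Y_j)\,Y_j .
\]
For $x\in\R^d$, let $T_m^{(1)}(x)$ be the value of $T_m(X_1)$ when $X_1$ is replaced by $x$ and the empirical problem is solved again. Given $n=km$ samples from each measure, the estimator $\hat T_n$ of \cite{strommeSB,wma} is the average of $T_m^{(1)}$ over $k$ disjoint batches.

Integrating $x$ against $\mu$ restores the law of the batch. Hence, by convexity of the squared norm,
\begin{equation}\label{eq:onebatch}
\E\norm{\hat T_n-T_\eps}_{L^2(\mu)}^2\le \E\norm{T_m^{(1)}-T_\eps}_{L^2(\mu)}^2=\E|T_m(X_1)-T_\eps(X_1)|^2 .
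\end{equation}
It is therefore enough to study one batch.

\section{Analysis Overview}\label{sec:overview}

Let $\mu$ and $\nu$ be norm-subGaussian with parameters $\sigma_\mu^2$ and $\sigma_\nu^2$. Divide $x$ by $\sqrt{2d}\,\sigma_\mu$ and $y$ by $\sqrt{2d}\,\sigma_\nu$, keeping the same names for all objects. This divides the maps by $\sqrt{2d}\,\sigma_\nu$ and replaces $1/\eps$ in \eqref{eq:product} by $\beta=2d\sigma_\mu\sigma_\nu/\eps$. It also gives
\[
\mu(e^{|x|^2})\le2,\qquad \nu(e^{|y|^2})\le2,
\]
so every moment of $\mu$ or $\nu$ used below is $\lesssim1$. Put
\[
\kappa=1+\beta,\qquad \delta=\kappa^{d/2}/\sqrt m .
\]
The product form implies the four-point identity
\begin{equation}\label{eq:four}
p_\eps(x,y)\,p_\eps(x',y')=e^{\theta}\,p_\eps(x,y')\,p_\eps(x',y),\qquad \theta=\beta\langle x-x',y-y'\rangle,
\end{equation}
and the same identity holds for $p_m$.

Let $I,J$ be uniform on $\{1,\dots,m\}$, independent of each other and of the batch. We write $\E_I$ and $\E_J$ for the average over one index with everything else fixed, and $\E$ for the full expectation. Define
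\[
X=X_I,\qquad Y=Y_J,\qquad P=p_m(X,Y),\qquad Q=p_\eps(X,Y).
\]
Then $(X,Y)\sim\mu\otimes\nu$, and the marginal equations give
\begin{equation}\label{eq:PQ}
\E_IP=\E_JP=1,\qquad \E[P\phi(Y)]=\E[Q\phi(Y)]=\nu(\phi)\quad\text{for }\phi\ge0 .
\end{equation}

We show in three steps that $P$ is close to $Q$. The proofs are in Appendix \ref{app:proofs}. First, integrating \eqref{eq:four} over the whole space bounds the logarithms of both densities.

\begin{lemma}\label{lem:log}
The variable $L=|\log P|+|\log Q|$ satisfies $\norm{L}_6\lesssim\kappa$.
\end{lemma}

Second, integrating \eqref{eq:four} over a small cube shows that $Q$ nearly satisfies the empirical marginal equations, and nearly reproduces $T_\eps$.

\begin{lemma}\label{lem:rows}
Let $r=\E_JQ$, $r'=\E_IQ$ and $Z=\E_J[QY]-T_\eps(X)$. Then
\[
\norm{r-1}_{3/2}+\norm{r'-1}_{3/2}+\norm{Z}_{3/2}\lesssim\delta .
\]
\end{lemma}

Third, $\log(P/Q)$ is a row term plus a column term. The symmetrized relative entropy of $P$ and $Q$ therefore involves $P-Q$ only through its row and column averages.

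\begin{lemma}\label{lem:div}
The quantity $D=\E[(P-Q)\log(P/Q)]\ge0$ satisfies
\[
D\lesssim\kappa\delta\qquad\text{and}\qquad\inf_{s\ge0}\,(sD+e^{-s})\lesssim\kappa^2\delta .
\]
\end{lemma}

The second bound will let us truncate $|Y|^2$ at level $s$ without losing a logarithm.

\section{General SubGaussian Measures}

\begin{theorem}\label{thm:main}
Let $\mu$ be $\sigma_\mu^2$-norm-subGaussian and let $\nu$ be $\sigma_\nu^2$-norm-subGaussian. For all $\eps>0$ and all integers $k,m\ge1$, with $n=km$,
\[
\E\norm{\hat T_n-T_\eps}_{L^2(\mu)}^2\lesssim\sigma_\nu^2\Big(1+\frac{\sigma_\mu\sigma_\nu}{\eps}\Big)^{d/2+2}\frac1{\sqrt m}.
\]
The rate is thus $n^{-1/3}$ for $m=n^{2/3}$, and $n^{-1/2}$ for $m=n$.
\end{theorem}

\begin{proof}
Normalize as in Section \ref{sec:overview} and let
\[
G=T_m(X)-T_\eps(X)=\E_J[PY]-T_\eps(X),\qquad \Delta=G-Z=\E_J[(P-Q)Y].
\]
By \eqref{eq:onebatch} and exchangeability of the $X_i$, it suffices to prove $\E|G|^2\lesssim\kappa^2\delta$. We have
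\begin{equation}\label{eq:split}
|G|^2\le|\Delta|^2\,\mathbf 1_{\{r\le2\}}+2|G||Z|+|G|^2|r-1| .
\end{equation}
For $r\le2$ this follows by expanding $|G-Z|^2$, and for $r>2$ the last term suffices. Jensen's inequality and \eqref{eq:PQ} give $\norm G_6\le2\norm Y_6\lesssim1$. By H\"older's inequality and Lemma \ref{lem:rows}, the last two terms of \eqref{eq:split} have total expectation at most
\[
2\norm G_3\norm Z_{3/2}+\norm G_6^2\norm{r-1}_{3/2}\lesssim\delta .
\]

For the first term, let $H=\E_J[(P-Q)^2/(P+Q)]$. Since $|P-Q|\le(P+Q)|\log(P/Q)|$, we have $\E H\le D$. On $\{r\le2\}$ we also have $H\le\E_J[P+Q]\le3$. Fix $s\ge0$. On this event, Cauchy--Schwarz and the inequality $|Y|^2\le s+e^{|Y|^2-s}$ give
\[
|\Delta|^2\le H\,\E_J\big[(P+Q)|Y|^2\big]\le3sH+3e^{-s}\,\E_J\big[(P+Q)e^{|Y|^2}\big].
\]
By \eqref{eq:PQ}, the right side has expectation at most $3sD+12e^{-s}$. Taking the infimum over $s$ and applying Lemma \ref{lem:div} completes the proof.
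\end{proof}

\section{Compactly Supported and Strongly Log-Concave Targets}

For special targets it only remains to estimate $\sigma_\nu$. Recall that $\nu$ is \emph{$c$-strongly log-concave} if it has a Lebesgue density $e^{-W}$ with $W:\R^d\to(-\infty,\infty]$ $c$-strongly convex.

\begin{corollary}\label{cor:wma}
Let $\mu$ and $\nu$ both be $\sigma^2$-norm-subGaussian, and let $\Gamma=1+(\sigma/\sqrt\eps)^{\lceil5d/2\rceil+6}$.
\begin{enumerate}
\item[(a)] If $\nu$ is supported in $\{|y|\le R\}$, then $\E\norm{\hat T_n-T_\eps}_{L^2(\mu)}^2\lesssim R^2\,\Gamma\,m^{-1/2}$.
\item[(b)] If $\nu$ is $c$-strongly log-concave with mean zero, then $\E\norm{\hat T_n-T_\eps}_{L^2(\mu)}^2\lesssim c^{-1}\,\Gamma\,m^{-1/2}$.
\item[(c)] In all cases, $\E\norm{\hat T_n-T_\eps}_{L^1(\mu)}\lesssim\sigma\sqrt\Gamma\,m^{-1/4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem \ref{thm:main} take $\sigma_\mu=\sigma$ and replace $\sigma_\nu$ by $\min(\sigma_\nu,\sigma)$. Since $(1+\sigma^2/\eps)^{d/2+2}\lesssim\Gamma$, the expected squared error is $\lesssim\sigma_\nu^2\,\Gamma\,m^{-1/2}$ for every admissible $\sigma_\nu$. Part (c) follows by Jensen's inequality, and (a) by taking $\sigma_\nu=R$.

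For (b), take $W$ lower semicontinuous, which changes it only on a null set, and let $y_0$ be its minimizer. Strong convexity gives $W(\frac{y+y_0}2)\le W(y)-\frac c8|y-y_0|^2$, so
\[
\nu\big(e^{c|y-y_0|^2/8}\big)\le\int e^{-W((y+y_0)/2)}\,dy=2^d .
\]
As $\nu$ has mean zero, Jensen's inequality gives $e^{c|y_0|^2/8}\le2^d$. From $|y|^2\le2|y-y_0|^2+2|y_0|^2$ we get $\nu(e^{c|y|^2/16})\le4^d$, and by Jensen again $\nu(e^{c|y|^2/(32d)})\le2$. Thus $\sigma_\nu^2=16/c$ is admissible.
\end{proof}

\subsection{Comparison With the Original Statements}\label{sec:constants}

Parts (a), (b) and (c) are Theorems 4, 7 and 8 of \cite{wma} without their additional terms $R^2/k$, $d/(ck)$ and $\sqrt{d\sigma^2/k}$. We have stated them with the constants that the proofs in \cite{wma} yield. These differ from the printed constants in two places.

First, the bias term of Theorem 4 is printed with $R$ in place of $R^2$. Theorem 2 and Proposition 3 of \cite{wma}, from which it is derived, give $R^2$, as scaling requires.

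Second, $\Gamma$ is printed as $1+\sigma^{\lceil5d/2\rceil+6}/\eps^{\lceil5d/4\rceil+3}$, following \cite[Corollary 1]{mena}. Rescaling \cite[Theorem 2]{mena} gives $\Gamma$, and the printed factor rounds the exponent of $\eps$ up to an integer. It is at least $\Gamma$ if $\eps\le1$ or if $\lceil5d/2\rceil$ is even, so in those cases Corollary \ref{cor:wma} holds with the printed factor too.

In the remaining case the rounding is not valid, and we do not claim the literal statement. Under the dilation $(\sigma,\eps)\mapsto(\lambda\sigma,\lambda^2\eps)$ with $\lambda\to\infty$, it would make Theorem 8 of \cite{wma} uniform in $\eps$. For $d\ge2$ no estimator satisfies such a bound. To see this, let $\mu$ be uniform on the points $x_i=(i/M)e_1$, $1\le i\le M$, and let $\nu$ be uniform on $y_i=x_i+\xi_ie_2$, with independent uniform signs $\xi_i$. Then $T_\eps(x_i)\to y_i$ as $\eps\to0$, while the sample reveals at most $n$ signs. The $L^1$-error, averaged over the signs, is therefore at least $1-n/M$ in the limit.

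\section{Open Problems and Conclusion}

\paragraph{Faster rates.} The rate $n^{-1/2}$ was anticipated in \cite{wma} as a consequence of a conjectured $O(1/m)$ bound on the variance of one batch. Theorem \ref{thm:main} reaches the rate without deciding that conjecture. It also leaves open the conjectured rate $n^{-1}$ for Gaussian measures, and we do not claim that the exponent $d/2+2$ is sharp.

\paragraph{Conclusion.} The in-sample error of the EOT map is governed by how far the sampled population density is from having the correct row and column averages. The four-point identity controls this defect under moment assumptions alone, so unbounded measures need no separate machinery.

\appendix

\section{Proofs From Section \ref{sec:overview}}\label{app:proofs}

We abbreviate $p=p_\eps$ and $\pi=\pi_\eps$, and consider only points $x,y$ at which \eqref{eq:marginal} holds.

\subsection{Proof of Lemma \ref{lem:log}}

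\begin{proof}
By \eqref{eq:marginal}, $\gamma_{x,y}(dx',dy')=p(x,y')p(x',y)\,\mu(dx')\nu(dy')$ is a probability measure. Integrating \eqref{eq:four} in $(x',y')$, with the exponential on one side or the other, gives
\[
p(x,y)=\gamma_{x,y}(e^\theta),\qquad 1/p(x,y)=\pi(e^{-\theta}).
\]
By Jensen's inequality, $-\gamma_{x,y}(|\theta|)\le\log p(x,y)\le\pi(|\theta|)$, and so
\[
|\log p(x,y)|^6\le\gamma_{x,y}(\theta^6)+\pi(\theta^6).
\]
If $(x,y)\sim\mu\otimes\nu$ and $(x',y')$ is drawn from either $\gamma_{x,y}$ or $\pi$, then $x'\sim\mu$ and $y'\sim\nu$. Since $\theta^6\lesssim\beta^6(|x|^{12}+|x'|^{12}+|y|^{12}+|y'|^{12})$, we obtain
\[
(\mu\otimes\nu)(|\log p|^6)\lesssim\beta^6\big(\mu(|x|^{12})+\nu(|y|^{12})\big).
\]
This gives $\norm{\log Q}_6\lesssim\beta$. The last display used only \eqref{eq:marginal} and \eqref{eq:four}, so it also holds for $p_m$ and the empirical measures. Taking its expectation over the batch gives $\norm{\log P}_6\lesssim\beta$.
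\end{proof}

\subsection{Proof of Lemma \ref{lem:rows}}

\begin{proof}
Let $w(x,y)=1+|x|^2+|y|^2$ and $K(x)^2=\int p(x,y)^2w(x,y)\,\nu(dy)$. Given $X$, the vector $(r-1,Z)$ is the centered average of the $m$ i.i.d.\ vectors $p(X,Y_j)\,(1,Y_j)$. Its conditional second moment is at most $K(X)^2/m$, so
\[
\norm{(r-1,Z)}_{3/2}\le\norm{K(X)}_{3/2}/\sqrt m .
\]
It remains to show $\mu(K^{3/2})\lesssim\kappa^{3d/4}$. The bound on $r'$ then follows by exchanging $\mu$ and $\nu$.

Partition $\R^d$ into a grid of cubes of diameter $\kappa^{-1/2}$. Consider the cells $C=A\times B$, where $A,B$ are grid cubes with $\mu(A)\nu(B)>0$. Each has $\pi(C)>0$, since $p>0$. If $(x,y)$ and $(x',y')$ both lie in $C$, then $\theta\le1$. Integrating \eqref{eq:four} over $(x',y')\in C$ and using $\int_Ap(x',y)\,\mu(dx')\le1$ gives
\[
p(x,y)\,\pi(C)\le e\,\pi(B|x),\qquad (x,y)\in C .
\]
With $w_C=\sup_Cw$, it follows that for $x\in A$,
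\[
\int_Bp(x,y)^2w(x,y)\,\nu(dy)\le\pi(B|x)^2\,\frac{e\,w_C}{\pi(C)} .
\]
Now sum over $B$. Subadditivity of the square root, followed by Jensen's inequality for the weights $\pi(B|x)$, gives
\[
K(x)^{3/2}\le\bigg(\sum_B\pi(B|x)\Big(\frac{e\,w_C}{\pi(C)}\Big)^{1/2}\bigg)^{3/2}\le\sum_B\pi(B|x)\Big(\frac{e\,w_C}{\pi(C)}\Big)^{3/4}.
\]
Since $\int_A\pi(B|x)\,\mu(dx)=\pi(C)$, integration in $x$ and H\"older's inequality yield
\[
\mu(K^{3/2})\lesssim\sum_C\pi(C)^{1/4}w_C^{3/4}\le\Big(\sum_C\pi(C)\,w_C^{3(d+2)}\Big)^{1/4}\Big(\sum_Cw_C^{-(d+1)}\Big)^{3/4}.
\]
Cells have diameter at most $\sqrt2$, so $w\le w_C\lesssim w$ on $C$. The first sum on the right is thus $\lesssim\pi(w^{3(d+2)})\lesssim1$. Cells have volume $(d\kappa)^{-d}$, so the second is at most $(d\kappa)^d\int_{\R^{2d}}w^{-(d+1)}\,dx\,dy\lesssim\kappa^d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:div}}

\begin{proof}
Let $h=\log(P/Q)$, so that $|h|\le L$ and $(P-Q)h\ge0$. The exponential factor in \eqref{eq:product} cancels in $P/Q$, so for a fixed batch $h$ is a function of $I$ plus a function of $J$. Hence $a=\E_Jh$ does not depend on $J$, and $b=h-a$ does not depend on $I$. Also $\norm a_3\le\norm h_3$ and $\norm b_3\le2\norm h_3$. Averaging over the indices first, and then using H\"older's inequality and Lemma \ref{lem:rows}, we get
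\begin{equation}\label{eq:D}
D=\E[(1-r)a]+\E[(1-r')b]\lesssim\delta\,\norm h_3 .
\end{equation}
Lemma \ref{lem:log} now gives $D\lesssim\kappa\delta$.

For the second claim, take $s=0$ if $D\ge1$, and let $s\to\infty$ if $D=0$. Otherwise choose $s>0$ with $e^{-s}=D$; only $sD$ remains to be bounded. Where $L>s/2$ we have $s|h|\le2L^2$. Where $L\le s/2$, the mean value theorem gives $(P-Q)h\ge\min(P,Q)\,h^2\ge e^{-s/2}h^2$, so
\[
(s|h|)^3\le s^4h^2\le s^4e^{s/2}(P-Q)h .
\]
Combining the two cases and using $D=e^{-s}$,
\[
s^3\norm h_3^3\le8\,\E L^6+s^4e^{-s/2}\lesssim\kappa^6 .
\]
By \eqref{eq:D}, $sD\lesssim\delta\,s\norm h_3\lesssim\kappa^2\delta$.
\end{proof}

\end{document}
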